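# Norm convergence of sectorial nonexpansive iterations depends only on the size of the displacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cegielski's generalization of Opial's theorem derives the weak convergence of an iteration $x_{k+1}=U_kx_k$ in a Hilbert space by comparing the displacement $\|U_kx-x\|$ with that of one nonexpansive operator $U$. We ask whether such a comparison can also transmit norm convergence. We prove that it can if the displacements agree everywhere up to a constant factor and the operators are nonexpansive and satisfy a uniform sector condition. The iteration then converges in norm from every starting point if and only if the iterates of $U$ do. Provided that a fixed point exists, the sector condition holds for proximal mappings, for resolvents of angle-bounded operators and for finite products of their strict relaxations. We also give two counterexamples. The constant factor cannot be replaced by any factor which tends to infinity as the displacement tends to zero, even for proximal mappings. The sector condition cannot be replaced by firm nonexpansivity, even for factors arbitrarily close to one.

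**Keywords:** nonexpansive operators, displacement, angle-bounded operators, Fejér monotone sequences, norm convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The *displacement* of an operator $V:C\to C$ is the function $r_V(x)=\|Vx-x\|$. Cegielski (2007, Theorem 1 and Remark 2) extended the theorem of Opial (1967) as follows. Suppose that $U$ is nonexpansive, that $(x_k)\subset C$ is Fejér monotone with respect to $\operatorname{Fix}U\ne\varnothing$, and that, for some $\alpha>0$,

$$\alpha\, r_U(x_k)\le\|x_{k+1}-x_k\|\to0. \tag{1}$$

Then $(x_k)$ converges weakly to a fixed point of $U$. Condition (1) concerns only the lengths of the steps, and their directions need not resemble $Ux_k-x_k$.

Norm convergence is more delicate. It can fail for firmly nonexpansive operators (Genel, Lindenstrauss, 1975), for proximal mappings (Güler, 1991) and for alternating projections (Hundal, 2004; see also Bauschke, Tung, 2026). It holds for odd averaged operators (Baillon, Bruck, Reich, 1978). These results all use the directions of the steps. We ask whether the lengths alone decide the matter: *if $U^kx$ converges in norm for every $x$, and $r_T$ is comparable with $r_U$, must $T^kx$ converge in norm for every $x$?*

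In Section 2 we give a positive answer for a class of operators which we call sectorial, also when $T$ varies from step to step. In contrast to (1), the comparison is two-sided and is required off the orbit as well. In Section 3 we show that neither side of the comparison can be relaxed, and that the answer is negative for general firmly nonexpansive operators. Section 4 contains applications.

## 2. Main result

A sequence of operators $U_k:C\to C$ is called *norm convergent* if, for every $x_1\in C$, the orbit given by $x_{k+1}=U_kx_k$ converges in norm. A single operator is identified with the constant sequence.

Let $\sigma\ge1$. We call $V:C\to C$ *$\sigma$-sectorial* if it is nonexpansive, $\operatorname{Fix}V\neq\varnothing$, and

$$\|Vx-y\|^2\le\|x-y\|^2+\sigma\big(\|y-z\|^2-\|Vy-z\|^2\big) \tag{2}$$

for all $x,y\in C$ and $z\in\operatorname{Fix}V$. We call $V$ *sectorial* if this holds for some $\sigma$. In words, $V$ is almost Fejér monotone with respect to any point $y$ which makes little progress towards a fixed point.

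**THEOREM 1** *Let $U,U_1,U_2,\ldots:C\to C$ be $\sigma$-sectorial. Suppose that, for some $M\ge1$,*

$$M^{-1}r_U(x)\le r_{U_k}(x)\le M\,r_U(x),\qquad x\in C,\quad k=1,2,\ldots \tag{3}$$

*Then $(U_k)$ is norm convergent if and only if $U$ is norm convergent.*

**REMARK 1** We know of three related groups of results.

- If $U$ is boundedly regular, then (1) already gives norm convergence (see Cegielski, Reich, Zalas, 2018, for the general theory). However, even a linear norm convergent operator need not be boundedly regular.
- The method of almost-orbits transfers norm convergence between the flow of a monotone operator and discretizations of *the same* operator (Passty, 1981; Güler, 1991; Peypouquet, Sorin, 2010). In Theorem 1 the only link between the operators is (3).
- The slope of a convex function which is bounded below determines the function up to an additive constant (Boulmezaoud, Cieutat, Daniilidis, 2018; Pérez-Aros, Salas, Vilches, 2021). Sectorial operators need not come from a function. Already for linear operators, passing from $\|Ax\|$ to $\langle Ax,x\rangle$ leads to the abstract square root problem of Kato, which has a negative answer (McIntosh, 1972). We therefore replace a pointwise comparison by an estimate summed along orbits (Lemma 3).

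We first show that the class is large. A monotone operator $A$ is *$\gamma$-angle-bounded* (see Baillon, Haddad, 1977) if

$$\langle a_1-a_2,x_2-x_3\rangle\le\gamma\langle a_1-a_3,x_1-x_3\rangle\quad\text{whenever }a_i\in Ax_i .$$

For $\gamma=1$ this is 3-cyclic monotonicity, which holds for subdifferentials. Hence the resolvents $J_A=(I+A)^{-1}$ of angle-bounded operators include all proximal mappings and, in particular, all metric projections onto closed convex sets. Throughout, we write

$$\Delta_V(x)=\|x\|^2-\|Vx\|^2 .$$

**LEMMA 1** *Let $A_1,\ldots,A_m$ be maximal monotone and $\gamma$-angle-bounded, and let $V_i=I+\mu_i(J_{A_i}-I)$, where $\mu_i\in[\varepsilon,2-\varepsilon]$ and $\varepsilon>0$. If $V=V_m\cdots V_1$ has a fixed point, then $V$ is $\sigma$-sectorial with $\sigma$ depending only on $m,\gamma,\varepsilon$.*

*Proof.* Let $z_0\in\operatorname{Fix}V$ and $z_i=V_iz_{i-1}$. Replacing $V_i$ by $V_i(\cdot+z_{i-1})-z_i$ amounts to translating the graph of $A_i$, and it replaces $V$ by $V(\cdot+z_0)-z_0$. So we may suppose that $0\in A_i0$ for all $i$, and prove (2) for $z=0$.

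Fix $i$ and write $J=J_{A_i}$, $\mu=\mu_i$, $a=x-Jx$, $b=y-Jy$. Then

$$\begin{aligned}
\|V_ix-y\|^2-\|x-y\|^2&=2\mu\langle a,Jy-Jx\rangle+2\mu\langle a,b\rangle-\mu(2-\mu)\|a\|^2,\\
\Delta_{V_i}(y)&=2\mu\langle b,Jy\rangle+\mu(2-\mu)\|b\|^2 .
\end{aligned}$$

We have $\langle b,Jy\rangle\ge0$ and $\langle a,Jy-Jx\rangle\le\gamma\langle b,Jy\rangle$. Moreover, $2\langle a,b\rangle\le\frac{2-\mu}2\|a\|^2+\frac2{2-\mu}\|b\|^2$. With $\sigma_0=\max\{\gamma,2\varepsilon^{-2}\}$ we obtain

$$\|V_ix-y\|^2\le\|x-y\|^2+\sigma_0\Delta_{V_i}(y)-\tfrac\varepsilon4\|V_ix-x\|^2. \tag{4}$$

Now put $x_0=x$, $y_0=y$, $x_i=V_ix_{i-1}$ and $y_i=V_iy_{i-1}$. By (4),

$$\begin{aligned}
\|x_i-y\|^2-\|x_{i-1}-y\|^2&=\|x_i-y_{i-1}\|^2-\|x_{i-1}-y_{i-1}\|^2+2\langle x_{i-1}-x_i,y-y_{i-1}\rangle\\
&\le\sigma_0\Delta_{V_i}(y_{i-1})+\tfrac4\varepsilon\|y-y_{i-1}\|^2 .
\end{aligned}$$

Note that $\sum_i\Delta_{V_i}(y_{i-1})=\Delta_V(y)$. Inequality (4) with equal arguments gives $\|y_i-y_{i-1}\|^2\le\sigma_0\Delta_{V_i}(y_{i-1})$, so that $\|y-y_{i-1}\|^2\le m\sigma_0\Delta_V(y)$. Summing over $i$, we obtain (2) with $\sigma=\sigma_0(1+4m^2/\varepsilon)$. ■

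In the next three lemmas $U$ is $\sigma$-sectorial and $0\in\operatorname{Fix}U$. Let $\mathcal V$ be the family of all $\sigma$-sectorial $V:C\to C$ with $M^{-1}r_U\le r_V\le Mr_U$. Each $V\in\mathcal V$ fixes $0$, and (2) with $z=0$ reads

$$2\langle x-Vx,y\rangle\le\Delta_V(x)+\sigma\Delta_V(y),\qquad x,y\in C. \tag{5}$$

We also have

$$0\le\Delta_V(x)\le2\langle x-Vx,x\rangle. \tag{6}$$

Put $\bar\Delta=\sup_{V\in\mathcal V}\Delta_V$. A *$\mathcal V$-orbit* is a sequence $(x_k)_{k\ge1}\subset C$ such that $x_{k+1}=V_kx_k$ with $V_k\in\mathcal V$. Its *loss* is

$$E=\|x_1\|^2-\lim_k\|x_k\|^2=\sum_k\Delta_{V_k}(x_k).$$

**LEMMA 2** *Let $V\in\mathcal V$, $u\in C$, $c\in[0,1]$, $t>0$ and $\delta=(\sigma t\Delta_V(u))^{1/2}$. There is $w\in C$ such that $\|w-cu\|\le\delta$ and $t\,r_{V'}(w)\le M^2\delta$ for all $V'\in\mathcal V$.*

*Proof.* Let $w$ be the fixed point of the contraction $w\mapsto(cu+tVw)/(1+t)$ of $C$. Then $cu-w=t(w-Vw)$. By (5) and (6),

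$$2\|cu-w\|^2=2t\langle w-Vw,cu-w\rangle\le t\big(c\Delta_V(w)+c\sigma\Delta_V(u)-\Delta_V(w)\big)\le\delta^2 .$$

Finally, $t\,r_{V'}(w)\le M^2t\,r_V(w)=M^2\|cu-w\|$. ■

The next lemma is the main step. It says that an orbit shrunk by the factor $\frac12$ passes close to points at which *every* member of $\mathcal V$ makes little progress.

**LEMMA 3** *There is $\kappa_0=\kappa_0(\sigma,M)$ with the following property. If $(x_k)$ is a $\mathcal V$-orbit with loss $E$, and $p_n=x_{2^n}$, then there are $w_n\in C$ such that*

$$\sum_{n=0}^\infty\Big(\|p_{n+1}-p_n\|^2+\|p_n-2w_n\|^2+2^n\bar\Delta(w_n)\Big)\le\kappa_0E. \tag{7}$$

*Proof.* Put $E_n=\|p_n\|^2-\|p_{n+1}\|^2$ and $k_0=1$. For $n\ge1$ choose $k_n\in[2^{n-1},2^n)$ with $2^{n-1}\Delta_{V_{k_n}}(x_{k_n})\le E_{n-1}$. The numbers $\delta_n=(\sigma2^n\Delta_{V_{k_n}}(x_{k_n}))^{1/2}$ satisfy $\sum_n\delta_n^2\le3\sigma E$. Let $w_n(c)$ be the point given by Lemma 2 for $V=V_{k_n}$, $u=x_{k_n}$ and $t=2^n$.

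By nonexpansivity, $\|x_{k+1}-w\|\le\|x_k-w\|+r_{V_k}(w)$ for every $w\in C$. Hence

$$\|x_k-w_n(1)\|\le3M^2\delta_n\quad\text{for }k_n\le k\le2^{n+1},$$

and in particular $\|p_n-x_{k_n}\|\le4M^2\delta_n$. Set $\varepsilon_n=6M^2\delta_n$. For all $c\in[0,1]$ and $V\in\mathcal V$ we obtain

$$\|p_{n+1}-p_n\|\le\varepsilon_n,\qquad\|w_n(c)-cp_n\|\le\varepsilon_n,\qquad2^nr_V(w_n(c))\le\varepsilon_n. \tag{8}$$

Moreover, $\Sigma:=\sum_n\varepsilon_n^2\le108\sigma M^4E$. We take $w_n=w_n(\frac12)$. It remains to estimate the last term in (7).

For $w,w'\in C$, $\eta>0$ and $V\in\mathcal V$, inequalities (6) and (5) give

$$(1+\eta)\Delta_V(w)\le2\langle w-Vw,(1+\eta)w\rangle\le\Delta_V(w)+\sigma\Delta_V(w')+2r_V(w)\|(1+\eta)w-w'\|.$$

Thus

$$\eta\Delta_V(w)\le2r_V(w)\|(1+\eta)w-w'\|+\sigma\Delta_V(w'). \tag{9}$$

We iterate (9), passing each time to a slightly larger $c$ and to a later part of the orbit. This absorption device is familiar from regularity theory (cf. Giaquinta, Giusti, 1982). Fix an integer $m_0$ with $2^{m_0}\ge16\sigma$, and put, for $i\ge0$,

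$$\eta_i=2^{-i-2},\qquad m_i=m_0+i,\qquad c_0=\tfrac12,\qquad c_{i+1}=(1+\eta_i)c_i .$$

Then $c_i\le\frac12e^{1/2}<1$ and $\sigma2^{-m_i}/\eta_i\le\frac14$. For $w=w_n(c_i)$ and $w'=w_{n+m_i}(c_{i+1})$ we have, by (8),

$$\|(1+\eta_i)w-w'\|\le(1+\eta_i)\varepsilon_n+\|p_n-p_{n+m_i}\|+\varepsilon_{n+m_i}\le3\sum_{l=0}^{m_i}\varepsilon_{n+l}.$$

Let $q_{i,n}=2^n\bar\Delta(w_n(c_i))$. Taking the supremum over $V$ in (9), we get

$$q_{i,n}\le24\cdot2^i\,\varepsilon_n\sum_{l=0}^{m_i}\varepsilon_{n+l}+\tfrac14\,q_{i+1,n+m_i}.$$

The numbers $q_{i,n}$ are uniformly bounded, because $q_{i,n}\le2\varepsilon_n(\varepsilon_n+\|x_1\|)$ by (6) and (8). Fix $N$ and put $S_i=\sup_{a\ge0}\sum_{n=a}^{a+N}q_{i,n}$. The sequence $(S_i)$ is bounded, and the Cauchy–Schwarz inequality yields

$$S_i\le24\cdot2^i(m_i+1)\Sigma+\tfrac14S_{i+1}.$$

Consequently, $S_0\le24\,\Sigma\sum_{i\ge0}2^{-i}(m_0+i+1)=48(m_0+2)\Sigma$. This bound does not depend on $N$, and (7) follows. ■

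**LEMMA 4** *There is $\kappa=\kappa(\sigma,M)\ge1$ such that any two $\mathcal V$-orbits $(x_k)$ and $(y_k)$, with losses $E$ and $E'$, satisfy*

$$\langle x_{2^n},y_{2^n}\rangle\ge\langle x_1,y_1\rangle-\kappa(E+E'),\qquad n=0,1,\ldots \tag{10}$$

*Proof.* Let $p_n,w_n$ and $p_n',w_n'$ be given by Lemma 3 for the two orbits. Apply (5) with $x=x_k$ and $y=w_n'$, and sum over $2^n\le k<2^{n+1}$. It follows that

$$\langle p_n-p_{n+1},p_n'\rangle\le\|p_n\|^2-\|p_{n+1}\|^2+\sigma2^n\bar\Delta(w_n')+\|p_n-p_{n+1}\|\,\|p_n'-2w_n'\|.$$

The same holds with the two orbits interchanged. We insert both estimates into the identity

$$\begin{aligned}
\langle p_n,p_n'\rangle-\langle p_{n+1},p_{n+1}'\rangle={}&\langle p_n-p_{n+1},p_n'\rangle+\langle p_n'-p_{n+1}',p_n\rangle\\
&-\langle p_n-p_{n+1},p_n'-p_{n+1}'\rangle .
\end{aligned}$$

Summation, the Cauchy–Schwarz inequality and (7) now give (10). ■

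*Proof of Theorem 1.* By (3), all the operators have the same fixed points. Suppose that one of the sequences $(U_k)$ and $(U,U,\ldots)$ has an orbit $(x_k)$ which does not converge in norm. We construct such an orbit for the other one.

The sequence $(x_k)$ is Fejér monotone with respect to $\operatorname{Fix}U$, and (2) with $x=y=x_k$ shows that $\sum_k\|x_{k+1}-x_k\|^2<\infty$. Hence (1) holds, and $x_k$ converges weakly to some $z\in\operatorname{Fix}U$. After a translation, $z=0$ and $\rho=\lim_k\|x_k\|>0$.

Take any $c\in(0,1/\kappa)$, and choose $K$ such that $E=\|x_K\|^2-\rho^2$ satisfies $\kappa E<c(1-\kappa c)\rho^2$. Let $(y_k)$ be the orbit of the other sequence of operators with $y_1=cx_K$. Its loss is at most $c^2\|x_K\|^2$. Lemma 4, applied to $(x_{K-1+k})$ and $(y_k)$, gives

$$\langle x_{K-1+2^n},y_{2^n}\rangle\ge c(1-\kappa c)\rho^2-\kappa E>0$$

for all $n$. If $(y_k)$ converged in norm, the left-hand side would tend to $0$. ■

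For two single operators, only the behaviour near the fixed points matters.

**COROLLARY 1** *Let $T,U:C\to C$ be sectorial, with $\operatorname{Fix}T=\operatorname{Fix}U$. Suppose that every fixed point $z$ has a neighbourhood in $C$ on which $M_z^{-1}r_U\le r_T\le M_zr_U$ for some $M_z\ge1$. Then $T$ is norm convergent if and only if $U$ is.*

*Proof.* Let an orbit of $T$ converge to $z$ weakly but not in norm. Apply the preceding proof with both sequences equal to $(T,T,\ldots)$. Since $c$ can be arbitrarily small, every closed ball $B$ centred at $z$ contains an orbit of $T$ which does not converge in norm. Both operators map $C\cap B$ into itself. For small $B$, Theorem 1 on $C\cap B$ shows that $U$ is not norm convergent. The converse is symmetric. ■

**COROLLARY 2** *Let $C=-C$, and let $U:C\to C$ be sectorial. If $r_U(-x)\le Mr_U(x)$ for some $M\ge1$ and all $x\in C$, then $U$ is norm convergent.*

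*Proof.* The set $\operatorname{Fix}U$ is convex and symmetric, so it contains $0$. The operator $x\mapsto-U(-x)$ belongs to $\mathcal V$, whence $\Delta_U(-w)\le\bar\Delta(w)$ on $C$. Let $(x_k)$ be an orbit of $U$ with weak limit $z$, let $\rho=\lim_k\|x_k\|$, and take $p_n,w_n$ from Lemma 3. Summing (5) with $y=-w_n$ along the orbit, we obtain, for $k\le2^n$,

$$\langle p_n-x_k,2w_n\rangle\le\|x_k\|^2-\|p_n\|^2+\sigma2^n\bar\Delta(w_n).$$

As $n\to\infty$, estimate (7) gives $\rho^2-\langle x_k,z\rangle\le\|x_k\|^2-\rho^2$. As $k\to\infty$, this gives $\rho\le\|z\|$. Therefore $x_k\to z$ in norm. ■

**REMARK 2** For sectorial operators, Corollary 2 replaces the oddness assumption of Baillon, Bruck and Reich (1978) by an inequality between lengths. The last step of the proof follows an idea of Jones, in the form used by Borodin and Kopecká (2024) for quasi-symmetric sets.

## 3. Sharpness of the assumptions

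We begin with condition (3). Recall that $I-\nabla g$ is a proximal mapping whenever $g$ is convex and $\nabla g$ is nonexpansive (Moreau, 1965).

**THEOREM 2** *Let $\omega:(0,1]\to[1,\infty)$ satisfy $\omega(t)\to\infty$ as $t\to0$. There are proximal mappings $T^-,T,T^+$ on $\ell^2$, each with the unique fixed point $0$, such that*

$$r_{T^-}(x)\le r_T(x)\le r_{T^+}(x)\le3\,\omega\big(r_{T^-}(x)\big)\,r_{T^-}(x),\qquad0<\|x\|\le1. \tag{11}$$

*The operators $T^-$ and $T^+$ are norm convergent, whereas $T$ has an orbit in the unit ball which does not converge in norm.*

The proof uses the quarter turns between consecutive basis vectors which underlie the example of Hundal (2004). The following lemma allows us to control all orbits.

**LEMMA 5** *Let $K_1\supset K_2\supset\cdots$ be nonempty closed convex cones, with metric projections $P_n$ and distance functions $d_n$. Let $0\le\nu_1<\nu_2<\cdots$ be integers. Suppose that $g$ is convex, $\nabla g$ is nonexpansive, and*

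$$B^{-1}g\le\sum_n2^{-\nu_n}d_n^2\le Bg$$

*for some $B\ge1$. Put $V=I-\nabla g$. Then $V^kx\to0$ for all $x$ if and only if $P_n\cdots P_1y\to0$ for all $y$.*

*Proof.* The descent inequality $g(Vx)\le g(x)-\frac12\|\nabla g(x)\|^2$ and convexity give

$$2\langle x-Vx,y\rangle\le\Delta_V(x)+2g(y)-2g(Vx). \tag{12}$$

Fix $m\ge1$, $x\in\mathcal H$ and $y_m\in K_m$. Put $k_n=2^{\nu_n}$ and $u_n=V^{k_n-k_m}x$ for $n\ge m$. For $n>m$ put

$$y_n=P_ny_{n-1},\qquad s_n=\|y_n-y_{n-1}\|,\qquad E_n=\|u_{n-1}\|^2-\|u_n\|^2 .$$

The losses of the two sequences are $E=\sum_nE_n$ and $E'=\|y_m\|^2-\lim_n\|y_n\|^2=\sum_ns_n^2$.

The number of steps from $u_{n-1}$ to $u_n$ lies between $k_n/2$ and $k_n$, and $g$ does not increase along them. Thus (12) with $y=0$ gives $E_n\ge k_ng(u_n)\ge d_n(u_n)^2/B$. Next, we use (12) with $y=y_{n-1}$, and the fact that $y_{n-1}-y_n$ lies in the polar cone of $K_n$. We obtain

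$$\begin{aligned}
\langle u_{n-1}-u_n,y_{n-1}\rangle&\le\tfrac12E_n+k_ng(y_{n-1}),\\
\langle y_{n-1}-y_n,u_n\rangle&\le s_nd_n(u_n)\le\tfrac12(s_n^2+BE_n).
\end{aligned}$$

The left-hand sides add up to $\langle u_{n-1},y_{n-1}\rangle-\langle u_n,y_n\rangle$. Since $y_{n-1}\in K_{n-1}$ and $y_{n+i}\in K_{n+i}$,

$$\sum_{n>m}k_ng(y_{n-1})\le B\sum_{n>m}\sum_{i\ge0}2^{-i}(s_n+\cdots+s_{n+i})^2\le BE'\sum_{i\ge0}2^{-i}(i+1)^2=12BE'.$$

Hence $\langle u_n,y_n\rangle\ge\langle x,y_m\rangle-13B(E+E')$ for all $n\ge m$.

Fix $c\in(0,1/(13B))$. If a sequence $y_n=P_n\cdots P_1y$ does not tend to $0$, take $m$ large and $x=cy_m$. Then $E'$ is small and $E\le c^2\|y_m\|^2$. The lower bound is therefore positive, and $V^kx\not\to0$.

Conversely, let $\|V^kx'\|\to\rho>0$. By (12) with $y=0$ we have $g(V^kx')\to0$, so that $\|P_1V^kx'\|\to\rho$. Take $m=1$, $x=V^Kx'$ with $K$ large, and $y_1=cP_1x$. Then $E$ is small, $\langle x,y_1\rangle=c\|P_1x\|^2$ and $E'\le c^2\|P_1x\|^2$. The lower bound is again positive, and $y_n\not\to0$. ■

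*Proof of Theorem 2.* Let $(e_j)$ be the standard basis of $\ell^2$. For $j\ge1$ and $0\le\alpha\le\pi/2$ put

$$K(j,\alpha)=\{\xi\in\ell^2:\ \xi\ge0,\ \ \xi_1=\cdots=\xi_{j-1}=0,\ \ \xi_j\sin\alpha\le\xi_{j+1}\cos\alpha\}.$$

These cones decrease in $\alpha$, and $K(j,\pi/2)=K(j+1,0)$. Given integers $N_j\ge2$, we call the cones $K(j,i\pi/(2N_j))$, $i=1,\ldots,N_j$, the $j$-th *group*. Listing the groups consecutively, we get $K_1\supset K_2\supset\cdots$ with intersection $\{0\}$. We claim that

$$P_n\cdots P_1y\to0\ \text{ for all }y\quad\Longleftrightarrow\quad\sum_j1/N_j=\infty. \tag{13}$$

The projections of the $j$-th group carry $e_j$ to $\cos^{N_j}(\pi/(2N_j))\,e_{j+1}$. The product of these factors vanishes exactly when $\sum_j1/N_j=\infty$. Taking $y=e_1$ proves the implication from left to right. For the converse, nonexpansivity allows us to suppose that $y$ is supported in $\{1,\ldots,J\}$ for some $J\ge2$. The cone $K(j,\alpha)$ is the product of a sector in the coordinates $j,j+1$ and of the sets $\{0\}$ or $[0,\infty)$ in the other coordinates. So the groups $j<J$ keep the support in $\{1,\ldots,J\}$ and lead to a point of $K(J,0)$. This point is a nonnegative multiple of $e_J$, and (13) follows.

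Choose nondecreasing positive integers $b_j\to\infty$ such that

$$2^{b_j}\le2\inf\{\omega(t):0<t\le2^{1-j}\}.$$

Put $L_j=2$ on an infinite set of indices over which $\sum1/b_j<\infty$, and $L_j=2^j$ elsewhere. We use the above cones with $N_j=b_jL_j$. Then $\sum_j1/L_j=\infty$, while $\sum_j1/N_j<\infty$.

Divide the $j$-th group into $L_j$ consecutive blocks of length $b_j$. Enumerate all blocks as $(n_{l-1},n_l]$, $l\ge1$, where $n_0=0$. Their lengths $\beta_l=n_l-n_{l-1}$ are nondecreasing. The subsequence $(K_{n_l})$ is exactly the list of cones corresponding to $(L_j)$.

Let $a_n=2^{-n-2}$. For $n$ in the $l$-th block put

$$a_n^+=\begin{cases}a_n,&n<n_l,\\ 2^{\beta_l}a_n,&n=n_l,\end{cases}\qquad\qquad a_n^-=2^{-\beta_l}a_n^+ .$$

Then $a_n^-\le a_n\le a_n^+$, and $\sum_{n>n_l}a_n^+\le\frac34\,2^{-n_l}$ for every $l\ge0$. Define

$$g=\tfrac12\sum_na_nd_n^2,\qquad T=I-\nabla g=I-\sum_na_n(I-P_n),$$

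and define $g^\pm,T^\pm$ in the same way from $a_n^\pm$. The three operators are positively homogeneous proximal mappings whose only fixed point is $0$.

By Lemma 5 and (13), $T$ has an orbit which does not converge in norm, and by homogeneity it has one in the unit ball. On the other hand, the sum of $a_n^\pm d_n^2$ over the $l$-th block lies between $a^\pm_{n_l}d_{n_l}^2$ and $2a^\pm_{n_l}d_{n_l}^2$. Thus $g^+$ is comparable with $\sum_l2^{-n_{l-1}}d_{n_l}^2$, and $g^-$ with $\sum_l2^{-n_l}d_{n_l}^2$. Lemma 5 and (13), applied to $(K_{n_l})$, show that $T^+$ and $T^-$ are norm convergent.

It remains to prove (11). Put $v_n=x-P_nx$. For $m\ge n$ we have $P_mx\in K_n$, and so

$$\langle v_n,v_m\rangle=\|v_n\|^2+\langle v_n,P_nx-P_mx\rangle\ge0.$$

The norm of a nonnegative combination of the $v_n$ is therefore nondecreasing in each coefficient. This gives the first two inequalities. For $0<\|x\|\le1$ and every $l\ge1$ it also gives

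$$r_{T^+}(x)\le2^{\beta_l}r_{T^-}(x)+2^{-n_l}.$$

Choose $l$ with $2^{-n_l}\le r_{T^-}(x)<2^{-n_{l-1}}$. If this block belongs to the $j$-th group, then $n_{l-1}\ge j-1$, so that $2^{\beta_l}\le2\omega(r_{T^-}(x))$. This proves (11). ■

We now turn to the sector condition.

**THEOREM 3** *Let $0<\eta<1$. There are firmly nonexpansive operators $T,U$ on $L^2(\mathbb R)$, each with the unique fixed point $0$, such that*

$$\|Tx-Ux\|\le\eta\,r_U(x)\quad\text{for all }x, \tag{14}$$

*and hence $(1-\eta)r_U\le r_T\le(1+\eta)r_U$. The operator $U$ is odd and norm convergent, whereas $T$ has an orbit in the unit ball which does not converge in norm. On the unit ball, $r_U$ equals the displacement of a norm convergent linear proximal mapping.*

The idea is to let a bump travel along the line and widen slowly. The correction which makes it widen is small compared with the displacement caused by the transport.

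*Proof.* Let $(Wx)(s)=x(s-2)$, let $P$ be the metric projection onto the closed unit ball, and put $U=\frac12(I+WP)$. This operator is odd and firmly nonexpansive. On the unit ball it acts as a Fourier multiplier of modulus $|\cos\xi|$, so all orbits in the ball tend to $0$. Since $\|Ux\|\le\frac12(\|x\|+1)$, the distance of any orbit from the ball tends to $0$. By nonexpansivity, all orbits tend to $0$. The Fourier multiplier $1-|\sin\xi|$ is the linear proximal mapping required in the last assertion.

*Construction of $T$.* Fix a smooth even function $\varphi$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, with $\|\varphi\|=1$. Put

$$\psi(s)=\tfrac12\varphi(s)+s\varphi'(s),\qquad\Gamma(h)=\int\varphi(s)\varphi(s-h)\,ds .$$

The function $\Gamma$ is even and nonincreasing on $[0,\infty)$, because $\varphi$ is a mixture of indicators of centred intervals. The substitution $s\mapsto h-s$ shows that

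$$\int s\varphi'(s)\varphi(s-h)\,ds=\int(s-h)\varphi'(s-h)\varphi(s)\,ds .$$

By partial integration, the sum of these two integrals is $h\Gamma'(h)-\Gamma(h)$. Therefore

$$\langle\psi,\varphi(\cdot-h)\rangle=\tfrac12h\Gamma'(h)\le0. \tag{15}$$

Write $\varphi_{m,t}(s)=t^{-1/2}\varphi((s-m)/t)$, and similarly $\psi_{m,t}$. Then $\partial_t\varphi_{m,t}=-t^{-1}\psi_{m,t}$. The first and second derivatives of $\varphi_{m,t}$ with respect to $(m,t)$ have norms $O(t^{-1})$ and $O(t^{-2})$, respectively. Set $t_k=k^{3/4}$, $x_k=\varphi_{k,t_k}$ and, for $k\ge2$,

$$z_k=2x_k-x_{k-1},\qquad v_k=Wx_{k-1}-z_k=\varphi_{k-1,t_{k-1}}+\varphi_{k+1,t_{k-1}}-2\varphi_{k,t_k}.$$

Both functions are supported in $I_k=[k-t_k-1,k+t_k+1]$. Taylor's formula gives, with errors measured in norm,

$$z_k=x_k+O(k^{-3/4}),\qquad v_k=\frac3{2k}\psi_{k,t_k}+O(k^{-3/2}). \tag{16}$$

If $k$ is large and $I_j$ meets $I_k$, then $|j-k|\le3t_k$. In this case $t_j/t_k=1+O(k^{-1/4})$, and so $z_j=\varphi_{j,t_k}+O(k^{-1/4})$. It follows from (15) and (16) that

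$$\sup_{j\ge2}\langle v_k,z_j\rangle\le O(k^{-5/4}),\qquad\langle v_k,z_k\rangle=O(k^{-3/2}),\qquad(t_k+2)\|v_k\|^3=O(k^{-9/4}).$$

Put $\theta_k=k^{-10/9}$. Since $\frac{10}9<\frac54$ and $\frac{20}9<\frac94$, there is $k_0\ge2$ such that $\sum_{k\ge k_0}\theta_k\le\frac18$ and, for all $k\ge k_0$ and $j\ge2$,

$$\langle v_k,z_j\rangle\le\theta_k,\qquad|\langle v_k,z_k\rangle|\le\theta_k,\qquad2(t_k+2)\|v_k\|^3\le\eta\theta_k^2. \tag{17}$$

The function

$$g(x)=\sup_{k\ge k_0}\max\{0,\langle v_k,x\rangle-\theta_k\}$$

is convex and Lipschitz continuous, and it vanishes at every $z_j$. Define

$$S=\operatorname{prox}_g\circ\,W\circ P,\qquad T=\tfrac12(I+S).$$

Since $S$ is nonexpansive, $T$ is firmly nonexpansive.

*Proof of* (14). Let $u=WPx$, so that $\|Tx-Ux\|=\frac12\|\operatorname{prox}_gu-u\|$. This vanishes if $g(u)=0$. Otherwise the supremum defining $g(u)$ is attained at some $k$, because $v_k\to0$. Then $\langle v_k,u\rangle>\theta_k$ and $v_k\in\partial g(u)$. Thus $u=\operatorname{prox}_g(u+v_k)$, and $\|Tx-Ux\|\le\frac12\|v_k\|$.

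Since $\|u\|\le1$, we have $\|u-Wu\|=\|Px-u\|\le\|x-u\|=2r_U(x)$. Hence, for every $a\in\mathbb R$,

$$\int_a^{a+2}u^2=\int_{-\infty}^{a+2}\big(u^2-(Wu)^2\big)\le2\|u-Wu\|\le4r_U(x).$$

The interval $I_k$ is covered by at most $t_k+2$ intervals of length $2$. Consequently,

$$\theta_k^2<\langle v_k,u\rangle^2\le4(t_k+2)\|v_k\|^2\,r_U(x).$$

The last inequality in (17) now gives $\frac12\|v_k\|\le\eta\,r_U(x)$. This proves (14). In particular, $\operatorname{Fix}T=\operatorname{Fix}U=\{0\}$.

*The orbit.* Let $k>k_0$ and $y\in L^2(\mathbb R)$, and put $q=WPy-Sy\in\partial g(Sy)$. By $g(z_k)=0$ and (17),

$$\langle q,z_k-Sy\rangle\le-g(Sy)\le\theta_k-\langle v_k,Sy\rangle\le2\theta_k+\langle v_k,z_k-Sy\rangle .$$

Since $WPx_{k-1}-WPy=(z_k-Sy)+(v_k-q)$, it follows that

$$\|z_k-Sy\|^2\le\|x_{k-1}-y\|^2+4\theta_k .$$

The vector $x_k-Ty$ is the mean of $x_{k-1}-y$ and $z_k-Sy$. Therefore

$$\|x_k-Ty\|^2\le\|x_{k-1}-y\|^2+2\theta_k .$$

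By induction, $\|x_k-T^{k-k_0}x_{k_0}\|\le\frac12$ for all $k\ge k_0$. As $\|x_k\|=1$, the orbit of $x_{k_0}$ stays at distance at least $\frac12$ from the only fixed point. It lies in the unit ball and does not converge in norm. ■

**REMARK 3** Take the unit ball as $C$. Theorem 3 then shows that the "if" part of Theorem 1 fails when the $U_k$ are only firmly nonexpansive, even if $U$ is linear and proximal and $M$ is arbitrarily close to $1$. Corollary 2 fails for firmly nonexpansive operators as well. We do not know whether the "if" part remains true when the $U_k$ are $\sigma$-sectorial and $U$ is only firmly nonexpansive.

## 4. Applications to monotone inclusions and feasibility problems

**EXAMPLE 1** Let $A$ and $B$ be maximal monotone and angle-bounded, with the same domain and with $A^{-1}0\ne\varnothing$. Suppose that on this domain

$$M^{-1}\operatorname{dist}(0,Ax)\le\operatorname{dist}(0,Bx)\le M\operatorname{dist}(0,Ax).$$

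Then the proximal point method $x_{k+1}=J_Ax_k$ converges in norm from every starting point if and only if $x_{k+1}=J_Bx_k$ does. Indeed, $I-J_B$ is nonexpansive, so for $w=J_Ax$ we have

$$r_{J_B}(x)\le\|x-w\|+r_{J_B}(w)\le\|x-w\|+\operatorname{dist}(0,Bw)\le(1+M)\,r_{J_A}(x).$$

The reverse estimate is symmetric, and Lemma 1 and Theorem 1 apply.

**EXAMPLE 2** Let $A$ be linear, maximal monotone and angle-bounded. Let $F:\mathcal H\to\mathcal H$ be continuous, monotone and angle-bounded, and suppose that $\|Fx\|\le\eta\|Ax\|$ on the domain of $A$, where $\eta<1$. The sum $A+F$ is maximal monotone and angle-bounded, and $J_A$ is norm convergent by Corollary 2. By Example 1, $J_{A+F}$ is norm convergent. Here $A$ need not be self-adjoint or have closed range, and $F$ need not be odd or compact.

**EXAMPLE 3** The three basic operators in Cegielski (2007, Section 3) are the simultaneous projection $\sum_i\omega_iP_{C_i}$, the product of two metric projections, and the CQ operator

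$$R_\mu=P_C\Big(I-\frac\mu LA^*(I-P_Q)A\Big).$$

We allow $A$ to be a bounded linear operator between Hilbert spaces, with $L\ge\|A\|^2$, $L>0$ and $0<\mu<2$. The simultaneous projection and $I-L^{-1}A^*(I-P_Q)A$ are proximal mappings. By Lemma 1, each of the three operators is therefore sectorial whenever it has a fixed point, also for inconsistent problems. Corollary 1 thus applies to any two such operators with the same nonempty fixed point set and comparable displacements near it, even if they are built from different sets.

The two-sided condition (3) also arises naturally here. For $x\in C$ and $\mu\in[\varepsilon,2-\varepsilon]$ we have

$$r_{R_\varepsilon}(x)\le r_{R_\mu}(x)\le\frac\mu\varepsilon\,r_{R_\varepsilon}(x).$$

The first inequality is the one from which Cegielski (2007, Example 2) deduced the convergence of the CQ method with variable steps. The second is Lemma 2.2 of Calamai and Moré (1987). If $\operatorname{Fix}R_\varepsilon\neq\varnothing$, that method therefore satisfies all assumptions of Theorem 1 with $U=R_\varepsilon$.
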